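# Inverse function theorems for spectral mappings in Euclidean Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study square systems of equations obtained by composing a continuously differentiable mapping with a locally Lipschitz spectral mapping on a Euclidean Jordan algebra. We prove that multiple eigenvalues are removable singularities for local invertibility: if the system has local inverses with a common Lipschitz constant at the nearby points with simple spectrum, it also has a Lipschitz local inverse where eigenvalues coalesce. As a consequence, Clarke's inverse function theorem remains valid when convex hulls are taken in the space of eigenvalues only. For the Löwner operator of any locally Lipschitz function, Lipschitz invertibility, metric regularity, and coherent orientation of the Bouligand Jacobians are equivalent. If this function is semismooth and its kinks affect a single simple block, nonsingularity of these Jacobians leaves two possibilities: the system is invertible, or it is a fold. Two determinants decide which. In particular, a linear complementarity problem over an irreducible symmetric cone has at most two solutions when all the Bouligand Jacobians of its normal map are nonsingular.

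**Keywords:** Euclidean Jordan algebras, spectral mappings, inverse function theorem, metric regularity, folds.

**AMS Classification:** 49J52, 90C31, 90C33, 17C20, 30C65

## 1 Introduction

A smooth system of equations has a Lipschitz local inverse exactly when its Jacobian is nonsingular. For a locally Lipschitz system $H$, two sets can replace the Jacobian. The *Bouligand subdifferential* $\partial_BH$ collects the limits of Jacobians at nearby points, and the *Clarke subdifferential* $\partial_CH$ is its convex hull. Nonsingularity of the first ensures fast local convergence of Newton's method for semismooth systems [Qi93]. Nonsingularity of the second ensures a Lipschitz local inverse [Cla83, Theorem 7.1.1]. Neither condition characterizes invertibility. Kummer's exact criterion [Kum91] requires all limits of difference quotients instead.

In conic optimization, the nonsmooth part of the system is typically a *spectral mapping* $G$, which applies a symmetric mapping $g$ to the eigenvalues of its argument. Baes [Bae08] set out to express the two subdifferentials of $G$ through those of $g$, with Newton's method in view. He found the convex hull over all Jordan frames hard to describe, and proposed a lower approximation in which only the Jacobians of $g$ are convexified. Formulas for these subdifferentials are known for the semidefinite projection [MS06] and under additional assumptions on $g$ [DSST20]. We ask here how much of them is needed to decide whether a system can be inverted.

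For the normal map of an affine variational inequality over a polyhedron, the answer is classical. Invertibility is equivalent to *coherent orientation*, meaning that all Bouligand Jacobians have determinants of the same nonzero sign [Rob92]. It is also equivalent to metric regularity [DR96]. For semismooth mappings, the criteria of [PSS03] and [Gow04] add a condition on the topological index, and Fusek [Fus13] studied metric regularity for a class that contains the semidefinite projection. For optimality systems of semidefinite programs, invertibility has been related to the Clarke subdifferential at local minimizers [Sun06], to the Bouligand subdifferential in the linear case [CS08], and to metric regularity at local minimizers [CCSZ25].

The strongest result of this kind that we know is due to Ma and Sun [MS26]. They prove that metric regularity implies Lipschitz invertibility for generalized equations over $C^2$-cone reducible sets, and that this fails for general convex sets. Their proof uses the geometry of normal cones and the directional differentiability of the projection. Neither is available for a general Lipschitz spectral mapping.

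Our first result, Theorem 3.1, holds for every locally Lipschitz $g$. It shows that uniform invertibility at points with simple spectrum extends, with the same constant, to points with multiple eigenvalues. It follows that no convex hull over frames is needed in Clarke's theorem, and that $G$ inherits from $g$ the equivalence between metric regularity and invertibility. When $g$ acts on each eigenvalue separately, we obtain the criteria of Robinson and of Dontchev and Rockafellar with no index condition and no directional differentiability (Theorem 3.2). The special case of the projection onto a symmetric cone can essentially be derived from [MS26].

In Section 4 we drop coherent orientation and keep the hypotheses of Newton's method, namely semismoothness and nonsingular Bouligand Jacobians. On the orthant of $\mathbb R^r$, they allow $2^r$ solutions. We show that a separable $g$ with a kink in a single simple block allows at most two, whatever the rank. None of our results assumes that the smooth part of the system is symmetric or monotone, or that it comes from an optimization problem.

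The proof of Theorem 3.1 relies on the theory of quasiregular mappings, which has been applied to other invertibility questions, for instance in [KO08]. The conclusion of Section 4 has the form of the theorem of Ambrosetti and Prodi [AP72].

## 2 Preliminaries on Euclidean Jordan algebras

Let $\mathcal J$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with unit $e$, scalar product $\langle x,y\rangle=\operatorname{tr}(xy)$, and cone of squares $K$. We write $L(x)$ for the multiplication by $x$, and $\mathcal J_1(c)=\{x:cx=x\}$ for the Peirce subalgebra of an idempotent $c$. If $\mathcal J$ is simple, so is every nonzero $\mathcal J_1(c)$, and the identity component of the automorphism group acts transitively on Jordan frames. See Chapters III and IV of [FK94].

Let $g:\mathbb R^r\to\mathbb R^r$ be locally Lipschitz and commute with permutations. The spectral mapping generated by $g$ is
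$$G(z):=\sum_{i=1}^r g_i(\lambda)c_i\qquad\text{for } z=\sum_{i=1}^r\lambda_ic_i,$$
where $\{c_1,\dots,c_r\}$ is a Jordan frame. It is locally Lipschitz [Bae06, Proposition 4.5.1] and commutes with automorphisms. The notation $\lambda_k(z)$ refers to the $k$th largest eigenvalue.

When $g_i(\lambda)=\gamma(\lambda_i)$, we call $G$ the *Löwner operator* of $\gamma$. The function $\gamma(t)=t_+=\max(t,0)$ gives the projection $\Pi(z)=z_+$ onto $K$, and we set $z_-:=z_+-z$. The projection is differentiable exactly at the invertible elements, where it is smooth. There, $\Pi'(z)$ multiplies the Peirce space $\mathcal J_{ij}$ of the frame of $z$ by
$$\frac{(\lambda_i)_++(\lambda_j)_+}{|\lambda_i|+|\lambda_j|},\qquad i\le j\tag{1}$$
(see [Bae07], [SS08]).

Fix $u\in\mathcal J$. In each simple ideal, take the spectral decomposition of the component of $u$ with distinct eigenvalues. This gives $u=\sum_\alpha\mu_\alpha e_\alpha$. We call the simple algebras $\mathcal J_\alpha:=\mathcal J_1(e_\alpha)$ the *blocks* of $u$, and we denote their sum by $Z$. Then $Z^\perp$ is the sum of the Peirce spaces $\mathcal J_{\alpha\beta}$, $\alpha<\beta$, and $\mu_\alpha\ne\mu_\beta$ whenever $\mathcal J_{\alpha\beta}\neq0$. We say that $u$ has *simple spectrum* if all its blocks have rank one. The other elements form a closed set $\Delta$.

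The following coordinates are a standard slice construction.

**Lemma 2.1** *There are derivations $X_a$, depending linearly on $a\in Z^\perp$, such that*
$$\chi(a,v):=\exp(X_a)(u+v),\qquad (a,v)\in Z^\perp\times Z,$$
*has derivative $(a,v)\mapsto a+v$ at the origin. Moreover,*
$$G(\chi(a,v))=\exp(X_a)\,G(u+v).\tag{2}$$

**Proof**

For $a\in\mathcal J_{\alpha\beta}$, let $X_a:=4[L(a),L(e_\alpha)]/(\mu_\alpha-\mu_\beta)$, and extend linearly. A commutator of multiplications is a derivation, so $\exp(X_a)$ is an automorphism and (2) holds. For any numbers $t_\delta$, the Peirce rules give
$$X_a\sum_\delta t_\delta e_\delta=\frac{t_\alpha-t_\beta}{\mu_\alpha-\mu_\beta}\,a.\tag{3}$$
In particular $X_au=a$. ■

**Lemma 2.2** *The set $\Delta$ is a finite union of submanifolds of codimension at least $2$. Those of codimension $2$ form a relatively open subset $\Delta_2$ of $\Delta$. Near each point of $\Delta_2$ there are smooth coordinates $(\tau,p)\in\mathbb R^{n-2}\times\mathbb R^2$ in which $\Delta=\{p=0\}$ and the following holds: for fixed $\tau$ and on each circle $|p|=\mathrm{const}$, both $z(\tau,p)$ and $G(z(\tau,p))$ agree with affine functions of $p$.*

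**Proof**

The points near $u$ with the same block ranks as $u$ are the $\chi(a,v)$ with $v\in\operatorname{span}\{e_\alpha\}$. They form a submanifold of codimension $\sum_\alpha(\dim\mathcal J_\alpha-1)$. A simple algebra of rank at least two has dimension at least three. So the codimension is at least $2$ on $\Delta$, with equality exactly when one block, say $\mathcal J_\beta$, has dimension three and the others have dimension one.

In this case write $v=v^0+p$, with $v^0\in\operatorname{span}\{e_\alpha\}$ and $p$ in the traceless plane of $\mathcal J_\beta$. Put $\tau=(a,v^0)$. A nearby point lies in $\Delta$ exactly when $p=0$. For $p\neq0$ and $\rho=|p|/\sqrt2$, the eigenvalues of $u+v$ depend only on $v^0$ and $\rho$. Its frame consists of $(e_\beta\pm p/\rho)/2$ and the other $e_\alpha$. The last assertion now follows from (2). ■

At a point $z=\sum_i\lambda_ic_i$ with simple spectrum, $Z$ is the span of the frame. By (2) and (3),
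$$\partial_BG(z)=\{V(z,A):A\in\partial_Bg(\lambda)\},\qquad \partial_CG(z)=\{V(z,A):A\in\partial_Cg(\lambda)\},\tag{4}$$
where
$$V(z,A)h:=\sum_{i,j}A_{ij}\langle c_j,h\rangle c_i+\sum_{i<j,\ \mathcal J_{ij}\ne0}\frac{g_i(\lambda)-g_j(\lambda)}{\lambda_i-\lambda_j}\,h_{ij}$$
and $h_{ij}$ is the component of $h$ in $\mathcal J_{ij}$. For arbitrary $u$, we define
$$\partial_SG(u):=\Big\{\lim_k V(z_k,A_k):\ z_k\to u,\ z_k\notin\Delta,\ A_k\in\partial_Cg(\lambda(z_k))\Big\}.$$
This is a compact subset of $\partial_CG(u)$ in which different frames are never averaged.

The set $\partial_SG(u)$ follows the idea of the lower approximation in [Bae08], but it retains the limits of the divided differences inside a block. The formula of [Bae08, Theorem 3.1] omits these limits, and we do not use it. For instance, for $\Pi$ on $2\times2$ matrices near $0$, the coefficient (1) takes every value in $[0,1]$, while that formula yields only $0$, $1/2$ and $1$.

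We study systems of the form
$$H(\xi):=\Phi(z,G(z),w),\qquad \xi=(z,w)\in\mathcal J\times\mathbb R^m,\tag{5}$$
where $\Phi$ is continuously differentiable, with values in $\mathbb R^\nu$ and $\nu=n+m$. It need only be defined near the point considered. For a linear operator $V$ on $\mathcal J$, let
$$M_\xi(V)(h,h'):=\Phi'(z,G(z),w)(h,Vh,h').$$
We fix $\bar\xi=(u,\bar w)$ and write $M=M_{\bar\xi}$. The operators $M(V)$ with $V\in\partial_BG(u)$ belong to $\partial_BH(\bar\xi)$. We call them the *Bouligand Jacobians* of the system.

Set
$$\operatorname{inj}(H,\xi):=\liminf_{\xi',\xi''\to\xi,\ \xi'\ne\xi''}\frac{|H(\xi')-H(\xi'')|}{|\xi'-\xi''|}.$$
We call $H$ *invertible* at $\xi$ if this number is positive. By invariance of domain, this means that $H$ maps a neighborhood of $\xi$ bijectively onto a neighborhood of $H(\xi)$, with a Lipschitz inverse.

We call $H$ *metrically regular* at $\bar\xi$ if, for some $\kappa>0$ and $t_0>0$,
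$$H(\mathbb B(\xi,t))\supseteq\mathbb B(H(\xi),\kappa t)\tag{6}$$
for all $\xi$ near $\bar\xi$ and all $0<t<t_0$. Here $\mathbb B$ denotes a closed ball. This is equivalent to the Aubin property of $H^{-1}$.

Finally, we recall some facts on quasiregular mappings. We write $\operatorname{ind}(F,\xi)$ for the local degree of $F$ at an isolated point $\xi$ of a fiber.

**Proposition 2.3** *Let $F$ be a Lipschitz mapping from a domain of $\mathbb R^\nu$ to $\mathbb R^\nu$, $\nu\ge2$, with $\det F'\ge c>0$ almost everywhere.*

1. *The mapping $F$ is open and has discrete fibers. We have $\operatorname{ind}(F,\xi)\ge1$, with equality exactly when $F$ is a local homeomorphism at $\xi$. Each $\xi$ has arbitrarily small connected open neighborhoods in which the indices of the points of any nonempty fiber add up to $\operatorname{ind}(F,\xi)$.*
2. *If the branch set $\{\xi:\operatorname{ind}(F,\xi)\ge2\}$ is nonempty, its image has positive $(\nu-2)$-dimensional Hausdorff measure.*
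3. *If $F$ is injective, its inverse belongs to $W^{1,\nu}_{\rm loc}$.*
4. *The bound $\det F'\ge c$ passes to locally uniform limits of mappings with a common Lipschitz constant.*

Item 1 is Reshetnyak's theorem together with the properties of normal neighborhoods [Ric93, Section I.4]. Item 2 is due to Martio, Rickman and Väisälä [MRV71]; see also [Ric93, Section III.5]. Item 3 holds because the inverse of a quasiconformal mapping is quasiconformal. Item 4 is the weak continuity of Jacobian determinants.

## 3 Invertibility at multiple eigenvalues

For general Lipschitz mappings, a set of codimension two can obstruct invertibility. The winding map $(\rho,\theta,\tau)\mapsto(\rho,2\theta,\tau)$, in cylindrical coordinates, has $\operatorname{inj}=1$ off its axis and is not injective near the axis. For real symmetric matrices, $\Delta$ has codimension two. The next theorem shows that such winding nevertheless cannot occur around $\Delta$.

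**Theorem 3.1** *Let $G$ be a spectral mapping generated by a locally Lipschitz symmetric mapping, let $H$ be given by (5) on an open ball $U$, and let $\kappa>0$. If $\operatorname{inj}(H,\xi)\ge\kappa$ at every $\xi=(z,w)\in U$ for which $z$ has simple spectrum, then $\operatorname{inj}(H,\xi)\ge\kappa$ at every $\xi\in U$.*

**Proof**

The statement is local, so we assume that $H$ is Lipschitz on $U$. We also assume $\Delta\ne\emptyset$, so that $\nu\ge3$. In this proof, $\Delta$ and $\Delta_2$ stand for their products with $\mathbb R^m$, and $w$ is included in the coordinate $\tau$ of Lemma 2.2.

By Lemma 2.2, $U\setminus\Delta$ is connected and has full measure in $U$. On this set $H$ is a local homeomorphism, so its local degree is constant. After a reflection of the target, this degree is $+1$. At differentiability points outside $\Delta$, all singular values of $H'$ are at least $\kappa$. Hence $\det H'\ge\kappa^\nu$ almost everywhere, and Proposition 2.3 applies. The branch set $\mathcal B$ of $H$ lies in $\Delta$. Suppose that it is nonempty.

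*We first choose a branch point.* Since $H$ is Lipschitz, item 2 shows that $\mathcal B$ has positive $(\nu-2)$-dimensional measure. So it meets $\Delta_2$. Choose a point of $\mathcal B\cap\Delta_2$ whose index $d\ge2$ is minimal. Take a neighborhood $U_0$ of this point as in item 1, inside a chart of Lemma 2.2. We work in this chart, oriented so that $\det H'$ remains bounded below by a positive constant.

The indices in a nonempty fiber of $H|_{U_0}$ add up to $d$. By minimality, we obtain:

$(*)$ every branch point in $U_0$ has index $d$ and is the only point of its fiber in $U_0$.

Item 2, applied to $H|_{U_0}$, shows that $E:=\{\tau:(\tau,0)\in\mathcal B\cap U_0\}$ has positive Lebesgue measure in $\mathbb R^{\nu-2}$. Let $\tau_0\in E$ be a density point of $E$ at which the Lipschitz mapping $\tau\mapsto H(\tau,0)$ is differentiable.

*We now rescale.* Along a sequence $\varepsilon\downarrow0$, the mappings
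$$H_\varepsilon(\tau,p):=\frac{H(\tau_0+\varepsilon\tau,\varepsilon p)-H(\tau_0,0)}{\varepsilon}$$
converge locally uniformly on $\mathbb R^\nu$ to a mapping $F$. By item 4, Proposition 2.3 applies to $F$. The restriction $F(\cdot,0)$ is linear, and it is injective because the fibers of $F$ are discrete. After a linear change of target coordinates with positive determinant, $F(\tau,0)=(\tau,0)$.

Fix $\tau$. Since $\tau_0$ is a density point, there are $\tau_\varepsilon\to\tau$ with $\tau_0+\varepsilon\tau_\varepsilon\in E$. The values $b_\varepsilon:=H_\varepsilon(\tau_\varepsilon,0)$ tend to $b:=F(\tau,0)$. Let $\zeta\in F^{-1}(b)$, and let $D$ be an open ball about $\zeta$ whose closure contains no other point of this fiber. For small $\varepsilon$, the stability of the degree gives
$$\deg(H_\varepsilon,D,b_\varepsilon)=\operatorname{ind}(F,\zeta)\ge1.$$
By $(*)$, the left side equals $d$ if $\zeta=(\tau,0)$, and $0$ otherwise. Thus $(\tau,0)$ is the only point of its fiber under $F$, and it has index $d$. Writing $F=(F_1,F_2)\in\mathbb R^{\nu-2}\times\mathbb R^2$, we deduce that $F_2(\tau,p)=0$ only if $p=0$.

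*We compute this index in a second way.* For $0\le t\le1$, the mapping
$$(\tau,p)\mapsto\big((1-t)F_1(\tau,p)+t\tau,\ F_2((1-t)\tau,p)\big)$$
vanishes only at the origin. So $d$ is the index of $(\tau,p)\mapsto(\tau,F_2(0,p))$. This is the winding number about $0$ of $F_2(0,\cdot)$ on the unit circle.

Write $z_0=z(\tau_0,0)$ and $z_\varepsilon=z(\tau_0,\varepsilon p)$. With $\Phi'$ evaluated at the point corresponding to $(\tau_0,0)$, we have, uniformly for $|p|=1$,
$$H_\varepsilon(0,p)=\varepsilon^{-1}\,\Phi'\cdot\big(z_\varepsilon-z_0,\ G(z_\varepsilon)-G(z_0),\ 0\big)+o(1).$$
By Lemma 2.2, the main term is affine in $p$ on the unit circle. Hence so is the limit $F_2(0,\cdot)$. An affine image of a circle has winding number $0$ or $\pm1$. This contradicts $d\ge2$, so $\mathcal B$ is empty.

Thus $H$ maps a neighborhood of any $\xi\in U$ homeomorphically onto a ball. The inverse is a Sobolev mapping by item 3. Since $H$ maps null sets to null sets, the derivative of the inverse has norm at most $1/\kappa$ almost everywhere. The inverse is therefore $(1/\kappa)$-Lipschitz on the ball. ■

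The first consequence strengthens Clarke's theorem for systems of the form (5).

**Corollary 3.1** *If $M(V)$ is nonsingular for every $V\in\partial_SG(u)$, then $H$ is invertible at $\bar\xi$.*

**Proof**

By compactness, there is $\kappa>0$ such that all singular values of $M_\xi(V)$ are at least $\kappa$ whenever $\xi=(z,w)$ is near $\bar\xi$, $z\notin\Delta$, and $V\in\partial_CG(z)$. Fix such a point $\xi$, and let $\xi',\xi''\to\xi$. The mean value theorem and the upper semicontinuity of $\partial_CG$ [Cla83, Section 2.6] give
$$H(\xi')-H(\xi'')\in M_\xi(\partial_CG(z))(\xi'-\xi'')+o(|\xi'-\xi''|).$$
So $\operatorname{inj}(H,\xi)\ge\kappa$, and Theorem 3.1 applies. ■

The second consequence is a transfer principle. Say that a locally Lipschitz mapping $f$ has the *inversion property* if every square system $(x,w)\mapsto\Psi(x,f(x),w)$, with $\Psi$ continuously differentiable and $w$ of any dimension, is invertible wherever it is metrically regular.

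**Corollary 3.2** *If $g$ has the inversion property, so does $G$.*

**Proof**

Suppose that (6) holds. Let $\xi=(z,w)$ be near $\bar\xi$, with $z\notin\Delta$. In the coordinates of Lemma 2.1 at $z$, the system takes the form $\Psi(\lambda,g(\lambda),(a,w))$. It is metrically regular at $\xi$, hence invertible there. Local injectivity and (6) then give $\operatorname{inj}(H,\xi)\ge\kappa$. We conclude by Theorem 3.1. ■

For Löwner operators, the Bouligand subdifferential gives an exact test.

**Theorem 3.2** *Let $G$ be the Löwner operator of a locally Lipschitz function $\gamma$, and let $H$ be given by (5). The following statements are equivalent.*

*(a) $H$ is invertible at $\bar\xi$.*

*(b) $H$ is metrically regular at $\bar\xi$.*

*(c) The determinants $\det M(V)$, $V\in\partial_BG(u)$, are nonzero and have the same sign.*

**Proof**

Clearly (a) implies (b). Under (a), the Jacobians of $H$ near $\bar\xi$ have uniformly bounded inverses, and their determinants have the sign of the local degree. This gives (c).

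Assume (c), with positive sign. By compactness, there is $c>0$ such that $\det M_\xi(V)\ge c$ for all $\xi=(z,w)$ near $\bar\xi$ and all $V\in\partial_BG(z)$. Let $z\notin\Delta$. The set $\partial_Bg(\lambda)$ consists of the matrices $\operatorname{diag}(t_1,\dots,t_r)$ with independent entries $t_i\in\partial_B\gamma(\lambda_i)$. Each $t_i$ multiplies an operator of rank at most one in $M_\xi(V(z,\operatorname{diag}t))$, so the determinant is affine in each $t_i$. By (4), the bound $c$ holds on $\partial_CG(z)$. It passes to $\partial_SG(u)$, and Corollary 3.1 gives (a).

It remains to show that (b) implies (a). By Corollary 3.2, we may assume that $\mathcal J=\mathbb R^r$, and it suffices to prove (c) there. Take an open box around $\bar\xi$ on which (6) holds. Call a point $(\lambda,w)$ of this box *good* if $\gamma$ is differentiable at every $\lambda_i$. At good points, $H$ is differentiable and the singular values of $H'$ are at least $\kappa$. We must show that $\det H'$ has the same sign at all of them. We can pass from one good point to another by changing one coordinate at a time. So we consider a coordinate segment $t\mapsto(t,\zeta)$ through a good point. Almost all its points are good.

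The partial Jacobian $R(t)$ with respect to $\zeta$ exists for every $t$ and is continuous in $t$. Since $\Phi$ is continuously differentiable,
$$H(t',\zeta+\delta)=H(t',\zeta)+R(t)\delta+o(|\delta|)\qquad\text{as }(t',\delta)\to(t,0).\tag{7}$$
By continuity, $|R(t)\delta|\ge\kappa|\delta|$ for every $t$. Let $\eta(t)$ be the unit normal to the range of $R(t)$ with $\det[\eta(t),R(t)]>0$. At good points, $\det[\partial_tH,R(t)]$ has the sign of
$$j(t):=\langle\eta(t),\partial_tH(t,\zeta)\rangle,$$
and $|j(t)|=|H'(t,\zeta)^T\eta(t)|\ge\kappa$.

Fix any $t_*$, and put $\eta_*:=\eta(t_*)$ and $\varphi(t):=\langle\eta_*,H(t,\zeta)\rangle$. On a small open interval around $t_*$, we have $|R(t)^T\eta_*|\le\kappa/2$, and $|\varphi'(t)-j(t)|\le\kappa/2$ at good points. If $j$ took both signs on this interval, $\varphi$ would not be monotone. It would then have a local extremum $t_1$, say a minimum. By (7),
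$$\langle\eta_*,H(t,\zeta+\delta)-H(t_1,\zeta)\rangle\ge-(\kappa/2+o(1))\,|\delta|\qquad\text{as }(t,\delta)\to(t_1,0).$$
This contradicts (6) at $(t_1,\zeta)$. For a maximum, replace $\eta_*$ by $-\eta_*$. So the sign of $j$ is constant near every $t_*$, hence on the whole segment. ■

Separability cannot be dropped from Theorem 3.2. Near a vector with distinct entries, a symmetric mapping is arbitrary, and it can be a winding map.

**Example 3.1** *Let $f$ be any closed proper convex function on $\mathbb R$, let $F(x):=\sum_if(\lambda_i(x))$, and let $\varphi:\mathcal J\to\mathcal J$ be continuously differentiable. Consider the solution mapping*
$$S(b):=\{x:\ b\in\varphi(x)+\partial F(x)\}.$$
*The proximal mapping $G$ of $F$ is the Löwner operator of the proximal mapping of $f$. With $H(z):=\varphi(G(z))+z-G(z)$, the locally Lipschitz substitutions $x=G(z)$ and $z=x+b-\varphi(x)$ identify $S(b)$ with $H^{-1}(b)$. So $S$ has the Aubin property at a point of its graph if and only if it has a single-valued Lipschitz localization there, and both are equivalent to (c). The mapping $G$ need not be directionally differentiable.*

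**Example 3.2** *Our criteria apply in cases where Clarke's does not. Let $K=\{(t,p)\in\mathbb R\times\mathbb R^2:t\ge|p|\}$ and $H(z)=Tz_+-z_-$, with*
$$T=\begin{pmatrix}-1&2&0\\-2&2&0\\0&0&2\end{pmatrix},\qquad\text{so that}\qquad M(V)=I+(T-I)V.$$
*For $|p|=1$, let $P_p$ be the orthogonal projection onto the line through $(1,p)$. By (1), $\partial_B\Pi(0)$ consists of $0$, $I$, and the operators $P_p+\theta(I-P_p-P_{-p})$ with $0\le\theta\le1$. The corresponding determinants are $1$, $4$, and*
$$(1-\theta)/2+\theta\,(2-p_1^2+p_2^2)>0.$$
*So $H$ is invertible at $0$. However, the average of $P_{(0,1)}$ and $P_{(0,-1)}$ is $V=\operatorname{diag}(1/2,0,1/2)$, and the first two columns of $M(V)$ are opposite.*

## 4 Nonsingular Bouligand Jacobians and folds

We now describe $H$ when its Bouligand Jacobians are nonsingular but need not be coherently oriented. Let $G$ be the Löwner operator of a locally Lipschitz function $\gamma$ that is *semismooth* at the eigenvalues of $u$. In one variable, this means that $\gamma'$ has one-sided limits $\gamma'_\pm(\mu_\alpha)$ along its domain. A block $\mathcal J_\alpha$ is *kinked* if these two limits differ. We denote by $\mathcal E$ the sum of the kinked blocks.

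We use the coordinates of Lemma 2.1. From now on, $v$ is the component in $\mathcal E$, and $\omega$ collects all other coordinates, including $w-\bar w$. A mapping is *negligible* if it vanishes at $0$ and its Lipschitz constant on $\mathbb B(0,t)$ tends to $0$ with $t$.

**Lemma 4.1** *In these coordinates, $H-H(\bar\xi)$ is the sum of a negligible mapping and a model*
$$N(v,\omega)=Av_+-Bv_-+C\omega\tag{8}$$
*with $A,B,C$ linear. If $v$ is invertible in $\mathcal E$, then $N'(v,\omega)=M(V)$ for some $V\in\partial_BG(u)$.*

**Proof**

The function
$$t\mapsto\gamma(\mu_\alpha+t)-\gamma(\mu_\alpha)-\gamma'_+(\mu_\alpha)t_++\gamma'_-(\mu_\alpha)t_-$$
is negligible. So is its Löwner operator on $\mathcal J_\alpha$, by the identity
$$\Big|\sum_is_ic_i-\sum_jt_jc'_j\Big|^2=\sum_{i,j}(s_i-t_j)^2\langle c_i,c_j'\rangle,$$
which holds for any two frames and has nonnegative weights. By (2), $H$ is a continuously differentiable function of the coordinates and of the value of $G$ on $u+Z$. Linearizing this function gives (8).

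Let $v$ be invertible. Choose points $\xi_j\to\bar\xi$ at which $G$ is differentiable and whose $\mathcal E$-coordinates are $t_jv_j$, with $t_j\downarrow0$ and $v_j\to v$. The derivative of the negligible term tends to zero along this sequence. Hence $H'(\xi_j)\to N'(v,\omega)$, which proves the last assertion. ■

Suppose that $\mathcal E$ is simple. We say that $H$ *folds along $\lambda_k=0$* at $\bar\xi$ if there is an open neighborhood $U$ of $\bar\xi$ such that $H$ is bi-Lipschitz on each of the sets
$$U^\pm:=U\cap\{\pm\lambda_k(v)\ge0\},$$
and $H(U^+)=H(U^-)$. The equation $H(\xi)=b$ then has one solution in $U$ if $b\in H(U^+\cap U^-)$, and otherwise two or none. By invariance of domain, it has none for some $b$ arbitrarily close to $H(\bar\xi)$.

We call the model $N$ a *global fold along $\lambda_k=0$* if it is bi-Lipschitz on each of the two sets $\{\pm\lambda_k(v)\ge0\}$ and maps them onto the same proper subset of the target.

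**Lemma 4.2** *If $N$ is bi-Lipschitz, then $H$ is invertible at $\bar\xi$. If $N$ is a global fold along $\lambda_k=0$, then $H$ folds along $\lambda_k=0$ at $\bar\xi$.*

**Proof**

The first assertion is immediate. For the second, assume $H(\bar\xi)=0$. On a small ball $U_0$, the mappings $N+t(H-N)$, $0\le t\le1$, are bi-Lipschitz on both closed halves. So they vanish only at $0$. The model has degree zero, because it is positively homogeneous and not onto. Hence $\deg(H,U_0,b)=0$ for all $b$ in a small open ball $W$ about $0$.

Suppose that $b\in W$ is attained in only one of the closed halves. It then has a single preimage, at which $H$ is a local homeomorphism. This gives degree $\pm1$, a contradiction. So we can take $U=U_0\cap H^{-1}(W)$. ■

In a simple algebra, the invertible elements with exactly $k$ positive eigenvalues form a connected set. The signs in the next statement are therefore well defined.

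**Theorem 4.1** *Let $\mathcal E$ be simple of rank $\rho$, and let $N$ be a mapping of the form (8) between spaces of equal dimension. Assume that $|\det N'|\ge c>0$ wherever $v$ is invertible. Let $\sigma_k$ be the sign of $\det N'$ when $v$ is invertible with $k$ positive eigenvalues. Then the sequence $\sigma_0,\dots,\sigma_\rho$ changes sign at most once. If it is constant, $N$ is a bi-Lipschitz bijection. If $\sigma_{k-1}\ne\sigma_k$, then $N$ is a global fold along $\lambda_k=0$.*

**Proof**

If the signs agree, $N$ is invertible at $0$ by Theorem 3.2. It is then a bi-Lipschitz bijection by homogeneity. So we assume that the signs change, and we argue by induction on $\rho$.

The operator $C$ is injective. In suitable target coordinates, $N(v,\omega)=(N_1(v),\omega+N_2(v))$, where $N_1$ has the form (8). The bi-Lipschitz substitution $\omega\mapsto\omega+N_2(v)$ reduces the statement for $N$ to the statement for $N_1$. So we assume that $\omega$ is absent, while keeping it in the induction hypothesis.

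The case $\rho=1$ is now evident. Let $\rho\ge2$, so that $q:=\dim\mathcal E\ge3$. For invertible $v$ we have $N(v)=N'(v)v$. Hence $|N(v)|\ge c'|v|$ everywhere, for some $c'>0$. Also, $N=A$ on the cone $K$ of $\mathcal E$ and $N=B$ on $-K$, so $A$ and $B$ are nonsingular. Put $\Sigma_k:=\{v\ne0:\lambda_k(v)=0\}$, and call $k$ a *change* if $\sigma_{k-1}\ne\sigma_k$.

*Step 1: two models of smaller rank.* Let $f$ be a primitive idempotent, and let $\mathcal E':=\mathcal E_1(e-f)$. This algebra is simple of rank $\rho-1$. On $\mathcal E'\times\mathcal E'^\perp$, define
$$N^-(v,\omega):=Av_+-Bv_-+B\omega,\qquad N^+(v,\omega):=Av_+-Bv_-+A\omega.$$
Let $v$ be invertible in $\mathcal E'$. By (1), the Jacobian of $N^\pm$ at $(v,\omega)$ is the limit of $N'(v\pm tf)$ as $t\to+\infty$. So the induction hypothesis applies to $N^-$, with signs $\sigma_0,\dots,\sigma_{\rho-1}$, and to $N^+$, with signs $\sigma_1,\dots,\sigma_\rho$. Only two cases remain:

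(I) there is exactly one change $k$;

(II) there are exactly two changes, $1$ and $\rho$.

In case (II), the sets $\Sigma_1$ and $\Sigma_\rho$ are disjoint.

*Step 2: the structure away from the origin.* At an invertible element, $N$ is a local diffeomorphism. Let $v\ne0$ have $l$ positive eigenvalues and $\rho'$ zero eigenvalues, with $1\le\rho'<\rho$. The mapping $N$ is itself a system (5) with $G=\Pi$, and at $v$ it has one kinked block, of rank $\rho'$. By the proof of Lemma 4.1, its model at $v$ satisfies the determinant bound and has signs $\sigma_l,\dots,\sigma_{l+\rho'}$.

We apply the induction hypothesis and Lemma 4.2. If $v\in\Sigma_k$ for a change $k$, then $N$ folds along $\lambda_k=0$ at $v$. At every other nonzero point, $N$ is invertible.

*Step 3: if $k$ is a change, $N$ is injective on $\Sigma_k$.* This is clear for $k=1$ and $k=\rho$, since $\Sigma_1\subset-K$ and $\Sigma_\rho\subset K$. Let $1<k<\rho$, and let $v,v'\in\Sigma_k$ have the same image. Write $v=x-y$ and $v'=x'-y'$ for their decompositions into positive and negative parts. The ranks of $x,x'$ are at most $k-1$, and those of $y,y'$ are at most $\rho-k$. The four ranks add up to at most $2\rho-2$. So one of the two pairs has total rank less than $\rho$.

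The sum of that pair is singular. Indeed, for $a\in\operatorname{int}K$, the polynomial $t\mapsto\det(a+tx')$ has degree $\operatorname{rank}x'$, as one sees by sending $a$ to $e$ with an automorphism of the cone. Since the coefficients are polynomials in $a$, the degree is at most $\operatorname{rank}x'$ for every $a$. Thus the form $\det(sx+tx')$, homogeneous of degree $\rho$, has degree at most $\operatorname{rank}x$ in $s$ and at most $\operatorname{rank}x'$ in $t$. It vanishes if these ranks add up to less than $\rho$. The same applies to $y,y'$.

Choose a primitive idempotent $f$ orthogonal to the singular sum. Both members of the pair then lie in $\mathcal E'$. Let $P$ be the orthogonal projection onto $\mathcal E'$. It maps $K$ into $K$.

Suppose that $x,x'\in\mathcal E'$. Since $\langle x,Py\rangle=0$, the positive and negative parts of $Pv$ are $x$ and $Py$. Hence
$$N(v)=N^-(Pv,v-Pv),\qquad\lambda_k(Pv)\le0,$$
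with eigenvalues taken in $\mathcal E'$. The same holds for $v'$. As $N^-$ is a global fold along $\lambda_k=0$, we get $v=v'$.

Suppose instead that $y,y'\in\mathcal E'$. The two parts of $Pv$ are then $Px$ and $y$, so
$$N(v)=N^+(Pv,v-Pv),\qquad\lambda_{k-1}(Pv)\ge0.$$
As $N^+$ is a global fold along $\lambda_{k-1}=0$, we again get $v=v'$.

*Step 4: the two sides of $N(\Sigma_k)$.* Let $k$ be a change, and put $Y:=\mathbb R^q\setminus\{0\}$ and $\Gamma:=N(\Sigma_k)$. The number $\lambda_k(v)$ and the traceless part of $v$ form positively homogeneous topological coordinates on $\mathcal E$. So $\Sigma_k$ is a connected cone over a sphere of dimension $q-2$. By Step 3, $\Gamma$ is a cone over a topological $(q-2)$-sphere of the unit sphere. By the Jordan–Brouwer theorem, $Y\setminus\Gamma$ has two components, each with boundary $\Gamma$ in $Y$.

We claim that one component $I_k$ has the following property. For every $v\in\Sigma_k$, each closed half of a small neighborhood of $v$ is mapped homeomorphically onto a neighborhood of $N(v)$ in $I_k\cup\Gamma$.

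Let $U$ be a neighborhood of $v$ on which $N$ folds. Let $D\subset U$ be a compact cylinder about $v$ in the above coordinates. The set $N(\Sigma_k\setminus U)$ is closed in $Y$ and does not contain $N(v)$, so we may assume that it misses $N(D)$. The sets
$$E^\pm:=N(\operatorname{int}D\cap\{\pm\lambda_k>0\})$$
are then open, connected, and disjoint from $\Gamma$.

Since $\Gamma$ is locally connected, $N(v)$ has a connected open neighborhood $W\subset Y$ that misses $N(\partial D)$ and for which $W\cap\Gamma$ is connected. A connected, relatively closed topological hypersurface cuts $W$ into at most two pieces, by duality modulo $2$ [Dol72, Chapter VIII]. These pieces must be the traces on $W$ of the two components of $Y\setminus\Gamma$.

Each set $E^\pm\cap W$ is nonempty, open and closed in $W\setminus\Gamma$, and contained in one component of $Y\setminus\Gamma$. It is therefore one of the two pieces. The piece is the same for both signs, because $N$ folds at $v$. Finally, the component containing $E^+$ is locally constant as a function of $v$, hence constant on $\Sigma_k$. This proves the claim. We denote the other component by $O_k$.

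*Step 5: a covering argument.* In case (I), let $\Omega$ be either of the sets $\{v\ne0:\pm\lambda_k(v)\ge0\}$. In case (II), let $\Omega:=\{v\ne0:\lambda_1(v)\ge0\ge\lambda_\rho(v)\}$. The set $\Omega$ is connected, and its boundary in $\mathcal E\setminus\{0\}$ consists of the $\Sigma_k$ for which $k$ is a change.

Along each such $\Sigma_k$, attach to $\Omega$ a copy of $O_k\cup N(\Sigma_k)$, identifying $v$ with $N(v)$. This gives a connected Hausdorff space $X$. Define $\widetilde N:X\to Y$ as $N$ on $\Omega$ and as the inclusion on each attached copy. This mapping is proper. By Steps 2 and 4 it is a local homeomorphism, so it is a covering. As $q\ge3$, the space $Y$ is simply connected. Hence $\widetilde N$ is bijective.

In case (II), the sets $O_1$ and $O_\rho$ are therefore disjoint. They are the complements of $-BK$ and $AK$, so these two cones cover $\mathbb R^q$. This is impossible, since a closed pointed convex cone occupies less than half of the unit sphere. So case (I) holds, and $N$ maps both closed halves bijectively onto $\mathbb R^q\setminus O_k$.

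It remains to prove the lower Lipschitz bound on each half. If it fails, there are points $v_j\ne v_j'$ in one half with
$$|N(v_j)-N(v_j')|=o(|v_j-v'_j|).$$
By homogeneity we may assume that $\max(|v_j|,|v_j'|)=1$ and that both sequences converge. By injectivity, they have the same nonzero limit. This contradicts Step 2. ■

We return to the system (5). Choose a sign $\epsilon_\alpha\in\{+,-\}$ for each kinked block. Let $V_\epsilon$ be the operator that multiplies:

- each kinked block $\mathcal J_\alpha$ by $\gamma'_{\epsilon_\alpha}(\mu_\alpha)$;
- each other block $\mathcal J_\alpha$ by $\gamma'(\mu_\alpha)$;
- each nonzero $\mathcal J_{\alpha\beta}$ by $(\gamma(\mu_\alpha)-\gamma(\mu_\beta))/(\mu_\alpha-\mu_\beta)$.

By (3), $M(V_\epsilon)$ is the Jacobian of the model at $v=\sum_\alpha\epsilon_\alpha e_\alpha$.

**Theorem 4.2** *Let $G$ be the Löwner operator of a locally Lipschitz function that is semismooth at the eigenvalues of $u$, with $s\geq1$ kinked blocks. Assume that $M(V)$ is nonsingular for every $V\in\partial_BG(u)$. Then $H$ is invertible at $\bar\xi$ if and only if the $2^s$ determinants $\det M(V_\epsilon)$ have the same sign. If $s=1$ and the two determinants have opposite signs, then $H$ folds at $\bar\xi$ along $\lambda_k=0$ for some $k$.*

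**Proof**

By Lemma 4.1 and the compactness of $\partial_BG(u)$, the model satisfies $|\det N'|\ge c>0$ wherever $v$ is invertible. The last assertion follows from Theorem 4.1 and Lemma 4.2. The necessity of the sign condition follows from Theorem 3.2.

For sufficiency, note that the sign of $\det N'$ depends only on the numbers $k_1,\dots,k_s$ of positive eigenvalues in the kinked blocks. Fix invertible values in all kinked blocks but one, and replace their contributions to (8) by their derivatives at these values. Theorem 4.1 applies to the resulting mapping. So the sign changes at most once along each coordinate line of the grid of indices $(k_1,\dots,k_s)$.

The $2^s$ given signs are those at the corners of this grid. If they agree, the sign is constant on the edges, then on the two-dimensional faces, and finally on the whole grid. By Theorem 3.2 and homogeneity, $N$ is bi-Lipschitz. We conclude by Lemma 4.2. ■

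**Corollary 4.1** *Let $\mathcal J$ be simple, and let $T$ be a linear operator such that $I+(T-I)V$ is nonsingular for every $V\in\partial_B\Pi(0)$. Consider the complementarity problem*
$$x\in K,\qquad Tx+b\in K,\qquad\langle x,Tx+b\rangle=0.$$
*If $\det T>0$, it has a unique solution for every $b$, and this solution is a Lipschitz function of $b$. If $\det T<0$, it has at most two solutions for every $b$, and none for some $b$.*

**Proof**

The relation $x=z_+$ is a bijection between the solutions of $Tz_+-z_-=-b$ and those of the problem. Apply Theorem 4.1, with $\sigma_0=1$ and $\sigma_r=\operatorname{sign}\det T$. ■

**Example 4.1** *Every position of the fold occurs. In a simple algebra of rank $r$, take $1\le k\le r$ and*
$$Tx:=x-\frac{\operatorname{tr}x}{k-1/2}\,e.$$
*If $z$ is invertible with $j$ positive eigenvalues, then $\langle e,\Pi'(z)e\rangle=j$. The determinant of $I+(T-I)\Pi'(z)$ is therefore $1-j/(k-1/2)$. So $z\mapsto Tz_+-z_-$ is a global fold along $\lambda_k=0$.*

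*Simplicity is essential in Corollary 4.1. In the algebra $\mathbb R^r$ with $T=-I$, all Bouligand Jacobians are diagonal with entries $\pm1$. Yet for $b=e$, all $2^r$ points of $\{0,1\}^r$ solve the problem.*

## References

[AP72] A. Ambrosetti and G. Prodi, *On the inversion of some differentiable mappings with singularities between Banach spaces*, Annali di Matematica Pura ed Applicata **93** (1972), 231–246.

[Bae06] M. Baes, *Spectral Functions and Smoothing Techniques on Jordan Algebras*, Ph.D. thesis, Université catholique de Louvain, 2006.

[Bae07] M. Baes, *Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras*, Linear Algebra and its Applications **422** (2007), 664–700.

[Bae08] M. Baes, *Bouligand and Clarke subdifferentials of spectral mappings in Euclidean Jordan algebras*, manuscript, September 2008.

[CCSZ25] L. Chen, R. Chen, D. Sun, and L. Zhang, *Characterizations of the Aubin property of the solution mapping for nonlinear semidefinite programming*, arXiv:2408.08232, version of January 2025.

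[Cla83] F. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[CS08] Z. X. Chan and D. Sun, *Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming*, SIAM Journal on Optimization **19** (2008), 370–396.

[Dol72] A. Dold, *Lectures on Algebraic Topology*, Springer, 1972.

[DR96] A. Dontchev and R. T. Rockafellar, *Characterizations of strong regularity for variational inequalities over polyhedral convex sets*, SIAM Journal on Optimization **6** (1996), 1087–1105.

[DSST20] C. Ding, D. Sun, J. Sun, and K.-C. Toh, *Spectral operators of matrices: semismoothness and characterizations of the generalized Jacobian*, SIAM Journal on Optimization **30** (2020), 630–659.

[FK94] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[Fus13] P. Fusek, *On metric regularity for weakly almost piecewise smooth functions and some applications in nonlinear semidefinite programming*, SIAM Journal on Optimization **23** (2013), 1041–1061.

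[Gow04] M. S. Gowda, *Inverse and implicit function theorems for H-differentiable and semismooth functions*, Optimization Methods and Software **19** (2004), 443–461.

[KO08] L. Kovalev and J. Onninen, *On invertibility of Sobolev mappings*, arXiv:0812.2350, 2008.

[Kum91] B. Kummer, *Lipschitzian inverse functions, directional derivatives, and applications in $C^{1,1}$ optimization*, Journal of Optimization Theory and Applications **70** (1991), 561–582.

[MRV71] O. Martio, S. Rickman, and J. Väisälä, *Topological and metric properties of quasiregular mappings*, Annales Academiae Scientiarum Fennicae, Series A I **488** (1971).

[MS06] J. Malick and H. Sendov, *Clarke generalized Jacobian of the projection onto the cone of positive semidefinite matrices*, Set-Valued Analysis **14** (2006), 273–293.

[MS26] J. Ma and D. Sun, *The Aubin property for generalized equations over $C^2$-cone reducible sets*, arXiv:2509.14194, version of August 2026.

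[PSS03] J.-S. Pang, D. Sun, and J. Sun, *Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems*, Mathematics of Operations Research **28** (2003), 39–63.

[Qi93] L. Qi, *Convergence analysis of some algorithms for solving nonsmooth equations*, Mathematics of Operations Research **18** (1993), 227–244.

[Ric93] S. Rickman, *Quasiregular Mappings*, Springer, 1993.

[Rob92] S. Robinson, *Normal maps induced by linear transformations*, Mathematics of Operations Research **17** (1992), 691–714.

[SS08] D. Sun and J. Sun, *Löwner's operator and spectral functions in Euclidean Jordan algebras*, Mathematics of Operations Research **33** (2008), 421–445.

[Sun06] D. Sun, *The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications*, Mathematics of Operations Research **31** (2006), 761–776.
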